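\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\Q{\mathbb Q}
\def\bP{\mathbf P}
\def\aP{\overline{\mathbf P}}
\def\cJ{\mathcal J}
\def\cR{\mathcal R}
\def\eps{\varepsilon}

\title{Averaged large deviations for directed polymers\\ in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a large deviation principle for the trajectory of a directed polymer on $\mathbb Z^d$ under the averaged polymer measure, in every dimension, for any non-constant i.i.d.\ environment with $\E e^{\beta|\eta|}<\infty$. This determines how much of Watbled's almost sure theorem on the end position survives integration over the environment. The two rate functions are never identical, and for the log-gamma polymer with parameter $\mu>1$ the averaged one is cubic at the origin. When the quenched and annealed free energies differ, the rate of a trajectory depends on the order of its increments.
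\end{abstract}

\section{Introduction}

Let $\bP$ be the law of the simple random walk $S$ on $\mathbb Z^d$, $d\geq1$, with $S_0=0$. Let the variables $\eta(n,x)$, $n\geq 1$, $x\in\mathbb Z^d$, be i.i.d.\ and non-constant under $\PP$. The number $\beta>0$ is fixed, and all our statements assume that
\begin{equation}\label{hyp}
\E e^{\beta|\eta|}<\infty .
\end{equation}
With $H_n(S)=\sum_{j=1}^n\eta(j,S_j)$, the polymer measure and the partition functions are
$$d\bP_n=\frac{e^{\beta H_n(S)}}{Z_n}\,d\bP,\qquad Z_n=\mathbf Ee^{\beta H_n(S)},\qquad Z_n(z)=\mathbf Ee^{\beta H_n(S)}\mathbf 1_{\{S_n=z\}}.$$
Adding a constant to $\eta$ leaves $\bP_n$ unchanged, so we take $\E\eta=0$. We write $|\cdot|$ for the $l^1$-norm, $B_d$ for its closed unit ball, $\mathring B_d$ for the open ball and $D_n$ for the support of $S_n$. The quenched and annealed free energies are $p=\lim\frac1n\E\ln Z_n$ and $\lambda=\ln\E e^{\beta\eta}$. They satisfy $0\leq p\leq\lambda$.

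Watbled (\cite{W}, Theorem 1.2) proved a concentration inequality which is uniform in the terminal condition. With $K=2\E e^{\beta\eta}\E e^{-\beta\eta}$, it gives for $Y=Z_n$ and for $Y=Z_n(z)$, $z\in D_n$,
\begin{equation}\label{conc}
\E e^{t(\ln Y-\E\ln Y)}\leq e^{nKt^2}\quad\textrm{ for }|t|\leq1 .
\end{equation}
She deduced that, $\PP$ a.s., $S_n/n$ satisfies a large deviation principle under $\bP_n$ (\cite{W}, Theorems 1.3 and 1.4), which extends the gaussian result of Carmona and Hu \cite{CH}. We denote its rate function by $I$.

We ask how far this theorem can be strengthened to hold in mean, that is, under the \emph{averaged measure} $\aP_n=\E\bP_n$. This is the law of a polymer sampled in a freshly drawn environment. It is the mean of a ratio. The ratio of the means is just $\bP$, whose Cram\'er rate function we call $I_0$. Applying \eqref{conc} to the numerator and the denominator only bounds the averaged rate from below by a multiple of $I^2$, where $I$ is small. The exact rate involves the limits, taken along $z_n\in D_n$ with $z_n/n\to x\in B_d$,
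$$g(x)=\lim\frac1n\E\ln Z_n(z_n),\qquad \Lambda(t,x)=\lim\frac1n\ln\E Z_n(z_n)^t,\quad t\in[0,1].$$
We construct them in Section 2. One has $I=p-g$ and $\Lambda(1,\cdot)=\lambda-I_0$. We set
\begin{equation}\label{U}
U(r,x)=\max_{0\leq t\leq1}\big(tr-\Lambda(t,x)\big),\qquad J(x)=U(p,x).
\end{equation}

The closest earlier result is at zero temperature. For planar last passage percolation with continuous, unbounded, nonnegative weights having an exponential moment, Alberts, Basu, Groathouse and Shen \cite{ABGS} expressed the rates for the midpoint and the endpoint of the geodesic through the upper tail of the passage time. Here the dimension is arbitrary. Moreover, the polymer can pay for part of the deviation by a thermal fluctuation, and this produces the restriction $t\leq1$ in \eqref{U}.

\begin{thm}\label{end}
Under $\aP_n$, the variable $S_n/n$ satisfies a large deviation principle on $B_d$ with speed $n$ and with the continuous convex rate function $J$. If $z_n\in D_n$ and $z_n/n\to x\in\mathring B_d$, then
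\begin{equation}\label{point}
\lim_{n\to\infty}\frac1n\ln\E\bP_n(S_n=z_n)=-J(x).
\end{equation}
\end{thm}

\begin{thm}\label{comp}
(i) We have $\min(I^2/(4K),I/2)\leq J\leq I$. At a point where $I(x)>0$, the equality $J(x)=I(x)$ holds if and only if $g(x)=\lambda-I_0(x)$. For every $d$ and $\beta$, $J<I$ near the vertices of $B_d$.

(ii) Let $x_0\in\mathring B_d$ satisfy $I(x_0)=0$ and $p<\lambda-I_0(x_0)$. Then for every $\eps>0$ we have $J\leq\eps I$ in a neighbourhood of $x_0$.

(iii) Let $d=1$, and let $e^{-\beta\eta}$ be a multiple of a gamma variable with parameter $\mu>1$. Put $\psi=\Gamma'/\Gamma$, $\psi_1=\psi'(\mu/2)$ and $\psi_2=-\psi''(\mu/2)$. Then, as $x\to0$,
$$I(x)\sim\frac{\psi_1^2}{2\psi_2}\,x^2,\qquad J(x)\sim\frac{2\psi_1^3}{3\psi_2^2}\,|x|^3 .$$
\end{thm}

By (i), the large deviation principle of \cite{W} never holds in mean with the same rate function. By (iii), the exponent $2$ in the lower bound on $J$ cannot be replaced by any number below $3/2$. Part (ii) applies at the origin whenever $p<\lambda$, but it is informative only at a boundary point of the zero set of $I$, and we do not prove that this set is $\{0\}$. If $\lambda-p>\ln(2d)$, as for a gaussian environment at large $\beta$, then (ii) applies to the last zero of $I$ on the segment $[0,e_1]$. In that case, whatever the dimension, $J\geq cI$ fails for every $c>0$.

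We obtain Theorem \ref{end} from a result on the whole trajectory. Das, Dauvergne and Vir\'ag proved such a result for the geodesic of the directed landscape (\cite{DDV}, Theorem 2.5 and Lemma 2.6), and our variational problem is modelled on theirs. See also Verges \cite{V} for the metric of first passage percolation. We know of no earlier version for lattice polymers.

Let $\mathcal C$ be the compact space of $1$-Lipschitz maps $\gamma:[0,1]\to(\mathbb R^d,|\cdot|)$ with $\gamma(0)=0$, with the uniform norm $\|\cdot\|$. Let $\hat S_n\in\mathcal C$ be the linear interpolation of $j/n\mapsto S_j/n$. For $0\leq a<b\leq 1$ put $\gamma[a,b]=\frac{\gamma(b)-\gamma(a)}{b-a}$ and
$$G_\gamma(a,b)=(b-a)\,g(\gamma[a,b])\ \textrm{ if }b<1,\qquad G_\gamma(a,1)=(1-a)\,p .$$
This is the free energy available to a polymer that leaves $\gamma$ during $[a,b]$. Let $\cR(\gamma)$ be the set of bounded measurable $r:[0,1]\to\mathbb R$ such that
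\begin{equation}\label{constr}
\int_a^br(s)\,ds\geq G_\gamma(a,b)\quad\textrm{ for all }a<b .
\end{equation}

\begin{thm}\label{path}
Under $\aP_n$, the trajectory $\hat S_n$ satisfies a large deviation principle on $\mathcal C$ with speed $n$ and rate function
$$\cJ(\gamma)=\inf_{r\in\cR(\gamma)}\int_0^1U(r(s),\dot\gamma(s))\,ds .$$
\end{thm}

This function detects whether $p<\lambda$. For environments with all exponential moments, that inequality holds at every $\beta>0$ if $d=1$ (\cite{CV}) or $d=2$ (\cite{L}).

\begin{thm}\label{order}
Let $v\in B_d$ satisfy $I(v)>0$, for instance $v=e_1$. Put $\gamma^+(s)=\min(s,\frac12)v$ and $\gamma^-(s)=(s-\frac12)_+v$. Then $\cJ(\gamma^+)\leq\cJ(\gamma^-)=J(v)/2$, and the inequality is strict if and only if $p<\lambda$. In particular, if $p<\lambda$ then $\cJ$ is not of the form $\int_0^1L(\dot\gamma(s))\,ds$.
\end{thm}

So when $p<\lambda$, running and then resting is exponentially more likely than resting and then running.

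Here is the plan. Section 2 collects the properties of $\Lambda$ and $\cJ$. In Section 3 we prove the lower bound of Theorem \ref{path} by tilting the environment in a tube of bounded width. In Section 4 we prove the matching upper bound and deduce Theorem \ref{end}. Theorems \ref{comp} and \ref{order} are proved in Section 5.

\section{Fractional moments and rate functions}

For $z\in D_n$ and $t\in[0,1]$ put $\Lambda_n(t,z)=\frac1n\ln\E Z_n(z)^t$ and $g_n(z)=\frac1n\E\ln Z_n(z)$. Jensen's inequality and \eqref{conc} give
\begin{equation}\label{basic}
-t\ln(2d)\leq tg_n(z)\leq\Lambda_n(t,z)\leq\min\big(t\lambda,\ tg_n(z)+Kt^2\big).
\end{equation}
The \emph{weight} of a piece of path is the product of the factors $e^{\beta\eta(j,y)}/(2d)$ over its sites $(j,y)$, the first site excepted. Let $Z_{a,b}(y,y')$ be the total weight of the paths from $(a,y)$ to $(b,y')$.

The first two lemmas are close to known results (see \cite{GS}, Section 3). We give proofs because we need uniformity up to the boundary of $B_d$.

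\begin{lem}\label{equi}
Let $\omega(s)=s\ln(2/s)+2d^2s$, with $\omega(0)=0$. For $z,z'\in D_n$ and $t\in[0,1]$,
$$|\Lambda_n(t,z)-\Lambda_n(t,z')|\leq\omega(|z-z'|/n).$$
\end{lem}

\begin{proof}
Take a path of length $n$ ending at $z$, and let $w=z'-z\neq0$. Note that $|w|$ is even. If the path has a step $e$ with $e\cdot w<0$, we can change this step so as to reduce $|w|$ by $2$. If it has two opposite steps, we can do the same by changing both. One of these cases occurs, since otherwise $|z|=n$ and $|z'|=n+|w|$. Hence changing at most $k=|z-z'|$ steps gives a path ending at $z'$.

Fix such a change for each path, and classify the paths according to the times of the changed steps and their old and new values. With $\theta=k/(2n)\leq1$, the number of classes is at most
$$\sum_{j\leq k}\binom nj(2d)^{2j}\leq\theta^{-k}(1+4d^2\theta)^n\leq e^{n\omega(k/n)}.$$
On a given class the change is $S_j\mapsto S_j+u_j$ with deterministic $u_j$. The field $\eta(j,y+u_j)$ has the same law as $\eta$, so the total weight of the class has the law of the total weight of its image, which is at most $Z_n(z')$. We conclude by the subadditivity of $a\mapsto a^t$.
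\end{proof}

\begin{lem}\label{limit}
There are continuous functions $\Lambda$ on $[0,1]\times B_d$ and $g$ on $B_d$ such that $\Lambda_n(t,z)-\Lambda(t,z/n)$ and $g_n(z)-g(z/n)$ are nonpositive and tend to $0$, uniformly in $t$ and $z$. Both functions are concave and even in $x$, $\Lambda$ is convex in $t$, $p=g(0)=\max g$, and
\begin{equation}\label{sand}
tg(x)\leq\Lambda(t,x)\leq tg(x)+Kt^2 .
\end{equation}
\end{lem}

\begin{proof}
Since $Z_{n+m}(y+z)\geq Z_n(y)Z_{n,n+m}(y,y+z)$ with independent factors, $n\Lambda_n(t,z)$ is superadditive in $(n,z)$. For $z\in D_m$ and $n=km+l$ with $0\leq l<m$, this gives
$$n\Lambda_n(t,kz+le_1)\geq km\Lambda_m(t,z)-l\ln(2d).$$
If $z_n/n\to x$, Lemma \ref{equi} then yields $\liminf\Lambda_n(t,z_n)\geq\Lambda_m(t,z)-\omega(|x-z/m|)$. Choosing $z=z_m$, we see that the limit exists and equals
$$\Lambda(t,x)=\sup_{m\geq 1,\ z\in D_m}\big(\Lambda_m(t,z)-\omega(|x-z/m|)\big).$$
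In particular $\Lambda_m(t,z)\leq\Lambda(t,z/m)$. As a function of $t\in[0,1]$, $\Lambda$ is convex and lower semicontinuous, hence continuous. As a function of $x$ it has modulus of continuity $\omega$, is even by symmetry and is concave by superadditivity.

The convergence is uniform in $z$ by compactness. It is also uniform in $t$, because $\Lambda_n(t,z)+t\ln(2d)$ is nondecreasing in $t$ and the limit is continuous. The statements on $g=\lim_{t\downarrow0}\Lambda(t,\cdot)/t$ follow from \eqref{basic}. Finally $p=\max g$, because $\E\ln Z_n(z)\leq\E\ln Z_n\leq t^{-1}\ln\sum_y\E Z_n(y)^t$.
\end{proof}

Together with \eqref{conc}, this lemma shows that the quenched rate function is $I=p-g$. It also shows that $U$ is jointly convex and nonnegative, is nondecreasing and $1$-Lipschitz in $r$, has modulus $\omega$ in $x$, and vanishes for $r\leq g(x)$. The constant function $p$ belongs to every $\cR(\gamma)$.

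We now discretize $\cJ$. Divide $[0,1]$ into $k$ equal \emph{cells}, and let $\gamma^k$ be the polygon which agrees with $\gamma$ on the grid $\{0,\frac1k,\dots,1\}$. Let $\cJ_k(\gamma)$ be the infimum of $\int_0^1U(r,\dot\gamma^k)$ over the functions $r$ which are constant on cells and satisfy \eqref{constr} for $a,b$ in the grid. Averaging over cells and using Jensen's inequality, we get $\cJ_k\leq\cJ$.

\begin{lem}\label{approx}
Let $\gamma\in\mathcal C$. Then $\cJ_k(\gamma)\to\cJ(\gamma)$. For every $\eps>0$ and all large $k$, there is $r\in\cR(\gamma^k)$, constant on cells, such that $\int_0^1U(r,\dot\gamma^k)\leq\cJ(\gamma)+\eps$.
\end{lem}

\begin{proof}
Let $\omega_g$ be the modulus of continuity of $g$. Let $M_\delta(s)$ be the supremum of the averages of $|\dot\gamma(\cdot)-\dot\gamma(s)|$ over the intervals of length at most $3\delta$ containing $s$. Put
$$\chi(s)=\omega_g(4M_\delta(s))+(p-\min g)\mathbf 1_{\{s\geq1-2\delta\}},$$
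and let $\chi^k$ be obtained by averaging $\chi$ over cells. By Lebesgue's differentiation theorem we can fix $\delta$ so that $\int\chi\leq\eps$. Let $k>2/\delta$, and let $r$ be admissible for $\cJ_k(\gamma)$. The constraints on single cells give $r\geq g(\dot\gamma^k)$. We claim that, for $k$ larger than a bound independent of $r$,
\begin{equation}\label{corr}
r+\chi+\eps\in\cR(\gamma),\qquad r+\chi^k+\eps\in\cR(\gamma^k).
\end{equation}

Suppose first that $b-a>\delta$. We apply the constraint on the largest grid interval contained in $[a,b]$, and the bound $r\geq\min g$ on the rest. By uniform continuity of $g$, for large $k$ we get $\int_a^br\geq\max(G_\gamma(a,b),G_{\gamma^k}(a,b))-\eps\delta$, which is enough.

Suppose now that $b-a\leq\delta$. For almost every $s\in[a,b]$, both $\gamma[a,b]$ and $\dot\gamma^k(s)$ are within $M_\delta(s)$ of $\dot\gamma(s)$. Hence $G_\gamma(a,b)/(b-a)\leq r(s)+\chi(s)$, which we integrate over $[a,b]$.

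For $\gamma^k$, let $[a',b']$ be the smallest grid interval containing $[a,b]$. Then $\gamma^k[a,b]$ is the mean of $\dot\gamma$ under a probability density on $[a',b']$ which is bounded by $\min(k,\frac1{b-a})\leq\frac3{b'-a'}$. So $|\gamma^k[a,b]-\dot\gamma^k(s)|\leq4M_\delta(s)$, and $G_{\gamma^k}(a,b)/(b-a)\leq r(s)+\chi(s)$, for almost every $s\in[a',b']$. Averaging over cells replaces $\chi$ by $\chi^k$ in this inequality, and \eqref{corr} is proved.

The cost of either function in \eqref{corr} exceeds $\int U(r,\dot\gamma^k)$ by at most $2\eps+\int\omega(|\dot\gamma-\dot\gamma^k|)$. The last integral tends to $0$, and $\eps$ is arbitrary.
\end{proof}

\section{Tilting the environment: proof of the lower bound}

The lower bound of Theorem \ref{path} is the following lemma. Planting a favourable path is also the strategy of \cite{DDV} and \cite{ABGS}. Here we plant it by a tilt of exponent at most $1$, and the remaining deficit is paid by $\bP_n$.

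\begin{lem}\label{lower}
For every $\gamma\in\mathcal C$ and $\delta>0$,
$$\liminf_{n\to\infty}\frac1n\ln\aP_n(\|\hat S_n-\gamma\|<4\delta)\geq-\cJ(\gamma).$$
\end{lem}

\begin{proof}
Fix $\eps>0$. Take $k$ large and the function given by Lemma \ref{approx}. Add $\eps$ to it, and call $r$ the result, with values $r_1,\dots,r_k$. For $m$ large, approximate the slopes of $\gamma^k$ by $z_i/m$, where $z_i\in D_m$ and $|z_i|<m$. Let $\sigma\in\mathcal C$ be the polygon with these slopes. By Lemma \ref{limit} we can arrange that $\|\sigma-\gamma\|<\delta$, $r\in\cR(\sigma)$ and
\begin{equation}\label{cost}
\frac1k\sum_{i=1}^k\max_{0\leq t\leq1}\big(tr_i-\Lambda_m(t,z_i)\big)\leq\cJ(\gamma)+3\eps .
\end{equation}
Let $t_i$ be a maximizer. Put $\rho_i=\partial_t\Lambda_m(t_i,z_i)$, the derivative being one-sided at $0$ and $1$, and $h_i=t_i\rho_i-\Lambda_m(t_i,z_i)$. We have $\rho_i\geq r_i$ if $t_i=0$, $\rho_i=r_i$ if $0<t_i<1$, and $\rho_i\leq r_i$ if $t_i=1$. In each case $\rho_i$ is finite and
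\begin{equation}\label{first}
h_i+(r_i-\rho_i)_+=t_ir_i-\Lambda_m(t_i,z_i).
\end{equation}
Let $\rho$ be the function equal to $\rho_i$ on the $i$-th cell.

\smallskip
\emph{The tilt.} For $1\leq j\leq\lceil n/m\rceil$, let $i(j)$ be the index $i$ such that $(j-1)m/n\in[\frac{i-1}k,\frac ik)$. Put $y_0=0$, $y_j=y_{j-1}+z_{i(j)}$ and
$$Y_j=Z_{(j-1)m,jm}(y_{j-1},y_j),\qquad\frac{d\Q}{d\PP}=\prod_j\frac{Y_j^{t_{i(j)}}}{\E Y_j^{t_{i(j)}}}.$$
For $jm\leq n$ we have $|y_j-n\sigma(jm/n)|\leq2km$. So, up to time $n$, the density involves only sites of the tube
$$T=\{(u,y):\ 0\leq u\leq n,\ y\in D_u,\ |y-n\sigma(u/n)|\leq2(k+1)m\}.$$
The following properties hold with $\Q$-probability tending to $1$, the terms $o(n)$ being deterministic and uniform.
\begin{itemize}
\item[(a)] $\ln\frac{d\Q}{d\PP}=\frac nk\sum_ih_i+o(n)$, and $\sum_{l\leq j}\ln Y_l=n\int_0^{jm/n}\rho+o(n)$ for all $j\leq n/m$.
\item[(b)] $|\eta|=o(n)$ on the sites within any fixed distance of $T$.
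\item[(c)] For all $a<b\leq n$, $y\in D_a$ and $y'\in y+D_{b-a}$, the paths from $(a,y)$ to $(b,y')$ which avoid $T$ after time $a$ have total weight at most $\exp\big((b-a)g(\frac{y'-y}{b-a})+o(n)\big)$.
\end{itemize}
Property (a) is the law of large numbers, since under $\Q$ the $\ln Y_j$ form $k$ independent i.i.d.\ stretches with means $m\rho_i$. For (b), there are $O(n)$ sites, and their variables have finitely many possible laws. Each law has relative entropy at most $m\max_ih_i$ with respect to the original one, so it is integrable by \eqref{hyp} and the entropy inequality. The weights in (c) have the same law under $\Q$ and $\PP$. Markov's inequality with $t=n^{-1/3}$ and \eqref{sand} give, for $l\leq n$,
$$\PP\big(\ln Z_l(z)>lg(z/l)+(K+1)n^{2/3}\big)\leq e^{-n^{1/3}},$$
and (c) follows by a union bound. From now on we assume (a), (b) and (c).

\smallskip
\emph{Removing the excursions.} A \emph{long excursion} of $S$ is a time interval $[a,b]\subset[0,n]$ such that $b-a\geq\delta n$, $(a,S_a)\in T$, the path avoids $T$ strictly between $a$ and $b$, and either $(b,S_b)\in T$ or $b=n$. Its \emph{data} are $a$, $b$, $S_a$, and also $S_b$ if $b<n$. The excursions with given data have total weight at most
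\begin{equation}\label{exc}
\exp\big(nG_\sigma(a/n,b/n)+o(n)\big)\leq\exp\Big(n\int_{a/n}^{b/n}r+o(n)\Big).
\end{equation}
This follows from (c), with (b) for the last site if it lies in $T$. When $b=n$ we use $g\leq p$ and sum over the end position.

The slopes of $\sigma$ have norm at most $1-1/m$. Hence there is a constant $C$ such that two sites of $T$ whose times differ by at least $C$ can be joined by a path. Given the data, consider the paths which go from $(a,S_a)$ to a site $(jm,y_j)$ in at most $C+m$ steps, pass through the subsequent sites of this form, and finally reach $(b,S_b)$ in at most $C+m$ steps. If $b=n$ we let them end at a fixed site of $T$. These paths stay within bounded distance of $T$. By (a) and (b), their total weight is at least
\begin{equation}\label{repl}
\exp\Big(n\int_{a/n}^{b/n}\rho-o(n)\Big).
\end{equation}

A path has at most $1/\delta$ long excursions, so there are polynomially many possible lists of data. The total weight of the paths with a given list is a product, with one factor for each excursion and one for each remaining piece. Replace each excursion factor by the weight of the paths just described. The new product is the weight of a set of paths which stay within $2\delta n+O(1)$ of $n\sigma(\cdot/n)$. For large $n$ it is therefore at most $Z_n\bP_n(\|\hat S_n-\gamma\|<4\delta)$. Comparing \eqref{exc} with \eqref{repl} and summing over the lists, we obtain
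$$Z_n\leq\exp\Big(\frac nk\sum_i(r_i-\rho_i)_++o(n)\Big)\,Z_n\bP_n(\|\hat S_n-\gamma\|<4\delta).$$
Returning to $\PP$ by means of (a),
$$\aP_n(\|\hat S_n-\gamma\|<4\delta)\geq\exp\Big(-\frac nk\sum_i\big(h_i+(r_i-\rho_i)_+\big)-o(n)\Big).$$
The lemma follows from \eqref{first} and \eqref{cost}.
\end{proof}

\section{The upper bound: proof of Theorems \ref{path} and \ref{end}}

We need to know that shortcuts are available, except on an event of negligible probability. Under \eqref{hyp} alone this is false for shortcuts starting at a prescribed time. With exponential tails, for example, making the $2d$ next variables less than $-n$ has probability $e^{-O(n)}$ (see \cite{BA} for the possible speeds of the lower tail). We therefore let the times depend on the environment, and combine this choice with Kesten's argument of parallel strips \cite{K}.

\begin{lem}\label{short}
Let $k\geq1$, $\eps\in(0,1)$ and $A>0$. There is $L$ with the following property. For large $n$, outside an event of probability at most $e^{-An}$, one can find integers $0\leq n_0<\dots<n_k=n$ with $|n_i-ni/k|\leq L$ such that, for all $a<k$ and $y\in D_{n_a}$,
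\begin{align}
\ln Z_{n_a,n_b}(y,y+z)&\geq Ng(z/N)-\eps n,\label{s1}\\
\ln\sum_{y'}Z_{n_a,n}(y,y')&\geq(n-n_a)p-\eps n.\label{s2}
\end{align}
In \eqref{s1}, $a<b<k$, $N=n_b-n_a$, and $z$ is any point of $D_N$ with $|z|_\infty\leq(1-\eps)N$.
\end{lem}

\begin{proof}
Let $m$ and $M$ be large integers and $\ell=3mM$. Fix a starting site $(u,y)$, a duration $N\in[\frac n{2k},n]$ and $z$ as in the statement. For large $n$ we can write $z=\ell e+\ell e'+z'$, with distinct steps $e,e'$ and $z'\in D_{N-2\ell}$. Indeed, if $N-|z|\geq2\ell$ we take $e=-e'=e_1$. Otherwise two coordinates of $z$ exceed $\ell$ in modulus, and we use the corresponding steps.

Take a path of length $N-2\ell$ to $z'$ which stays within distance $4d$ of uniform motion. One is obtained by giving the $j$-th of the $q$ steps of each kind the label $j/q$, and sorting the labels. Cut it into blocks of length $m$, the last one possibly shorter. Let $X$ be the sum of the logarithms of the point to point partition functions of the blocks. By Lemma \ref{limit} we can choose $m$, depending on $\eps$ but not on $M$, so that $\E X\geq Ng(z/N)-\eps n/4$ for large $n$. The blocks are independent, so \eqref{conc} gives
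$$\PP(X<Ng(z/N)-\eps n/2)\leq e^{-cn},\qquad c=\eps^2/(64K).$$

Start a translate of this chain of blocks at each of the sites $(u+\ell,\,y+je+(\ell-j)e')$, $j=3m,6m,\dots,\ell$. Each translate can be joined in $\ell$ steps to $(u,y)$ at one end and to $(u+N,y+z)$ at the other. The $M$ translates use disjoint sites, so they all fail with probability at most $e^{-Mcn}$. For \eqref{s2} we do the same with $e=-e'=e_1$, and with chains of displacement at most $1$ which run from time $u+\ell$ until time $n$. We choose $M$ so that $Mc>A+1$, and take a union bound over the polynomially many choices of $u,y,N,z$.

It remains to control the joining steps. Call $u$ \emph{good} if $\beta\eta(j,y)\geq-\eps n/(8\ell)$ whenever $u-\ell<j\leq u+\ell$ and $y\in D_j$. By \eqref{hyp}, a time is not good with probability at most $e^{-\eps n/(9\ell)}$, for large $n$. These events are independent for $u=\lfloor ni/k\rfloor+2\ell j$, $j=1,\dots,M'$. If $M'$ is large, then outside an event of probability $e^{-(A+1)n}$ we find among these times a good one, $n_i$, for each $i<k$. The joining steps then lower the logarithm of the weight by at most $\eps n/4+2\ell\ln(2d)\leq\eps n/2$.
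\end{proof}

\begin{proof}[Proof of Theorem \ref{path}]
Fix $\gamma$ and $k$. Let $v_1,\dots,v_k$ be the slopes of $\gamma^k$, and write $G(a,b)=G_\gamma(a/k,b/k)$ for integers $0\leq a<b\leq k$. Call $(a,b)$ \emph{regular} if $b=k$ or if $\gamma[a/k,b/k]$ is not a vertex of $B_d$. Take $\eps$ so small that $|\gamma[a/k,b/k]|_\infty<1-2\eps$ for all regular pairs with $b<k$, and take $A>\cJ_k(\gamma)$. Below, $\delta$ is small in terms of $\eps$ and $k$, and $n$ is large.

Fix deterministic times $n_i$ with $|n_i-ni/k|\leq L$ and $n_k=n$. Let $\Omega$ be the event that they satisfy \eqref{s1} and \eqref{s2}. Fix also possible positions $y_i$ of the walk at these times, with $|y_i-n\gamma(n_i/n)|<\delta n$. Put $X_i=\frac1n\ln Z_{n_{i-1},n_i}(y_{i-1},y_i)$, and define $F_0=0$ and
$$F_b=\max\Big(F_{b-1}+X_b,\ \max_{a:\,(a,b)\textrm{ regular}}\big(F_a+G(a,b)\big)\Big).$$
On $\Omega$, the shortcut associated with a regular pair has weight at least $e^{n(G(a,b)-2\eps)}$. By induction, $Z_{n_0,n_b}(y_0,y_b)\geq e^{n(F_b-2b\eps)}$ for $0<b<k$, and then $Z_n\geq Z_{n_0}(y_0)e^{n(F_k-2k\eps)}$. Thus, on $\Omega$,
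\begin{equation}\label{up1}
\bP_n(S_{n_i}=y_i\textrm{ for all }i)\leq\exp\Big(-n\big(F_k-\sum_iX_i-2k\eps\big)\Big).
\end{equation}

The values $r_i=\max(k(F_i-F_{i-1}),g(v_i))$ are admissible for $\cJ_k(\gamma)$. For a regular pair this follows from $F_b-F_a\geq G(a,b)$. For any other pair, $v_{a+1},\dots,v_b$ all equal the same vertex, and it follows from $r_i\geq g(v_i)$. Since $F_i-F_{i-1}\geq X_i$, the properties of $U$ give
$$\cJ_k(\gamma)\leq\frac1k\sum_iU(r_i,v_i)\leq\frac1k\sum_iU(kX_i,v_i)+F_k-\sum_iX_i .$$
So the right side of \eqref{up1} is at most
$$e^{-n(\cJ_k(\gamma)-2k\eps)}\prod_{i=1}^k\max_{0\leq t\leq1}e^{ntX_i-n\Lambda(t,v_i)/k},$$
and the factors of this product are independent.

Choose a finite set $\mathcal T\subset[0,1]$, containing $0$ and $1$, such that each $\Lambda(\cdot,v_i)$ oscillates by at most $\eps$ between consecutive points. Each maximum is at most $e^{\eps n}$ times the corresponding sum over $\mathcal T$. By Lemma \ref{limit}, each term of this sum has expectation at most $e^{\eps n}$. Summing over the times and the positions, we get
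$$\aP_n(\|\hat S_n-\gamma\|<\delta)\leq e^{-An}+e^{-n(\cJ_k(\gamma)-4k\eps)+o(n)}.$$
We let $\eps\to0$ and then $k\to\infty$. By Lemma \ref{approx},
$$\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\ln\aP_n(\|\hat S_n-\gamma\|<\delta)\leq-\cJ(\gamma).$$
Lemma \ref{lower} is the reverse bound for the lower limit. Matching bounds on small balls imply that $\cJ$ is lower semicontinuous and that the weak large deviation principle holds (\cite{DZ}, Theorem 4.1.11). As $\mathcal C$ is compact, this is the full principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{end}]
Every $r\in\cR(\gamma)$ satisfies $\int_0^1r\geq p$, so $\cJ(\gamma)\geq U(p,\gamma(1))$ by Jensen's inequality. Equality holds for linear $\gamma$, as the choice $r\equiv p$ shows. The contraction principle gives the first statement, and with it the upper bound in \eqref{point}.

For the lower bound, fix $\eps\in(0,1)$ and let $n'=\lfloor(1-\eps)n\rfloor$. By the first statement there is $y_n\in D_{n'}$ such that $|y_n/n'-x|<\eps(1-|x|)/2$ and $\aP_{n'}(S_{n'}=y_n)\geq e^{-n'J(x)-o(n)}$. For large $n$ we have $z_n-y_n\in D_{n-n'}$, and
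$$\bP_n(S_n=z_n)\geq\bP_{n'}(S_{n'}=y_n)\,\frac{Z_{n',n}(y_n,z_n)}{Z_n/Z_{n'}}.$$
Given the environment up to time $n'$, the logarithm of the fraction has mean at least $-(n-n')(\ln(2d)+\lambda)$. We apply Jensen's inequality and let $\eps\to0$.
\end{proof}

\section{Comparison of the rates: proof of Theorems \ref{comp} and \ref{order}}

We first need an auxiliary fact: when the quenched and annealed free energies differ in an interior direction $x$, the function $U(\cdot,x)$ leaves $0$ with zero slope. The proof combines the fractional moment bound of Comets and Vargas \cite{CV} with favourable regions of logarithmic size, an idea that Junk \cite{J} used in weak disorder.

\begin{lem}\label{slope}
If $x\in\mathring B_d$ and $g(x)<\Lambda(1,x)$, then $\Lambda(t,x)>tg(x)$ for all $t\in(0,1]$.
\end{lem}

\begin{proof}
Suppose that $\Lambda(c,x)=cg(x)$ for some $c>0$. By concavity there is an affine function $f$ with $f(x)=g(x)$ and $\Lambda(c,\cdot)\leq cf$ on $B_d$. Let $\tau$ be the largest $t\leq1$ such that $\Lambda(t,\cdot)\leq tf$. Then $c\leq\tau<1$. Multiply the weight of each step $e$ by $\exp(-f(e))$, and call $W$ the resulting partition functions. Thus $W_n(z)=Z_n(z)e^{-nf(z/n)}$ and $\E W_n(z)^\tau\leq1$. We use three estimates.

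First, for $t\in(0,1]$ the sequence $\sum_z\E W_n(z)^t$ is submultiplicative, and its growth rate is at least $\Lambda(t,x)-tf(x)\geq0$. Hence
\begin{equation}\label{f1}
\sum_z\E W_n(z)^t\geq1\quad\textrm{ for all }n .
\end{equation}

Second, let $u>1$, and let $q$ be the probability that $W_n(z)>u$ for some $n\leq N$ and some $z$. We restart from such a site at the first time when there is one, and repeat. This shows that $q^j\leq\PP(\max_{n\leq jN,z}W_n(z)>u^j)$, which is at most a polynomial in $j$ times $u^{-j\tau}$. Letting $j$ and then $N$ tend to infinity,
\begin{equation}\label{f2}
\PP\big(\sup_{n,z}W_n(z)>u\big)\leq u^{-\tau}.
\end{equation}

Third, for each $s\in(\tau,1)$ there is $C$ such that, for all large $u$,
\begin{equation}\label{f3}
\PP\big(\max_{n\leq C\ln u,\ z}W_n(z)>u\big)\geq u^{-s}.
\end{equation}
Indeed, by the definition of $\tau$ and Lemma \ref{limit}, there are $m$ and $z$ such that $\varphi(t)=\ln\E W_m(z)^t$ satisfies $\varphi(\tau)\leq0<\varphi(s)$. So $\varphi$ is strictly convex and has a root $\theta\in[\tau,s)$ with $\varphi'(\theta)>0$. Concatenate $\lceil(1+\eps)\ln u/\varphi'(\theta)\rceil$ copies of this block. Under the tilt of exponent $\theta$, the product of their weights lies in $(u,u^{1+2\eps})$ with probability tending to $1$. Under $\PP$ it therefore exceeds $u$ with probability at least $\frac12u^{-\theta(1+2\eps)}$, which proves \eqref{f3} if $\eps$ is small.

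Now put $\alpha=2(d+2)/\tau$, and choose $t\in(\tau/2,\tau)$ with $\alpha(\tau-t)<1/4$. Put $\kappa=(d+2)/(\tau-t)>\alpha$, and choose $s\in(\tau,1)$ with $(\alpha+2\kappa)(s-\tau)<1/4$. Let $\mathcal X=\{(n,z):1\leq n\leq N,\ z\in D_n\}$. For large $N$ we have $|\mathcal X|\leq N^{d+2}\leq N^{\kappa\tau/2}$. For $\xi=(n,z)$ consider the independent variables
$$W_\xi=W_n(z),\qquad V_\xi=\max_{1\leq j\leq3\kappa C\ln N,\ y}W_{n,n+j}(z,y).$$
Let $E_\xi=\{N^{-\alpha}\leq W_\xi\leq N^\kappa\}$. Let $\mathcal N$ be the number of $\xi\in\mathcal X$ for which $E_\xi$ occurs and $W_\xi V_\xi>N^{2\kappa}$.

Each of the events $\{W_\xi<N^{-\alpha}\}$ and $\{W_\xi>N^\kappa\}$ contributes at most $N^{-d-2}$ to $\E W_\xi^t$. So \eqref{f3} and \eqref{f1} give
\begin{align*}
\E\mathcal N&\geq N^{-2\kappa s}\sum_\xi\E W_\xi^s\mathbf 1_{E_\xi}\geq N^{-2\kappa s-\alpha(s-t)}\sum_\xi\E W_\xi^t\mathbf 1_{E_\xi}\\
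&\geq N^{-2\kappa\tau-1/2}(N-2).
\end{align*}

On the other hand, \eqref{f2} gives $\PP(\mathcal N\geq1)\leq N^{-2\kappa\tau}$. Every counted site satisfies $V_\xi>N^\kappa$. This event has probability at most $N^{-\kappa\tau}$, and depends only on sites within distance $O(\ln N)$ of $\xi$. If $\mathcal N>C'(\ln N)^{d+1}$ with $C'$ large, then five such events, depending on disjoint sets of sites, occur. This has probability at most $(|\mathcal X|N^{-\kappa\tau})^5\leq N^{-5\kappa\tau/2}$. Since $\mathcal N\leq|\mathcal X|$,
$$\E\mathcal N\leq\big(C'(\ln N)^{d+1}+1\big)N^{-2\kappa\tau}.$$
The two bounds on $\E\mathcal N$ are incompatible for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
(i) By \eqref{sand}, $tI(x)-Kt^2\leq tp-\Lambda(t,x)\leq tI(x)$. Maximizing over $t$ gives the two bounds. If $I(x)>0$, the value $I(x)$ can be attained only at $t=1$, and it is attained there exactly when $\Lambda(1,x)=g(x)$. At a vertex $e$ we have $g(e)=-\ln(2d)$, so $I(e)>0$, and $\Lambda(1,e)-g(e)=\lambda>0$. We conclude by continuity.

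(ii) We may assume $\eps\leq1$. Lemma \ref{slope} gives $\Lambda(\eps,x_0)>\eps p$, and so $\Lambda(\eps,x)>\eps p$ near $x_0$. Since $\Lambda(t,x)/t$ is nondecreasing in $t$, the maximum defining $J(x)$ is attained at some $t<\eps$. Hence $J(x)\leq\eps I(x)$.

(iii) Georgiou and Sepp\"al\"ainen (\cite{GS}, Corollary 2.5) computed $\Lambda$ for this model. For $|x|<1$ and $0<t\leq1$ their formula reads
$$\Lambda(t,x)=ct+\inf_{t<\theta<\mu}\Big(\frac{1+x}2\ln\frac{\Gamma(\theta-t)}{\Gamma(\theta)}+\frac{1-x}2\ln\frac{\Gamma(\mu-\theta)}{\Gamma(\mu-\theta+t)}\Big),$$
where the constant $c$ accounts for our normalization. Substituting $\theta=(\mu+t)/2+y$ and $\Phi(t,y)=-\int_{-1/2}^{1/2}\psi(\mu/2+y+tu)\,du$, we get
$$\frac{\Lambda(t,x)}t=c+\inf_y\Big(\frac{1+x}2\Phi(t,y)+\frac{1-x}2\Phi(t,-y)\Big).$$
The bracket is strictly convex in $y$. To second order at the origin it equals $-\psi(\mu/2)-\psi_1xy+\psi_2y^2/2+\psi_2t^2/24$. By the implicit function theorem its infimum is analytic in $(t,x)$ near $(0,0)$, and it is even in each variable. Therefore
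$$\frac{\Lambda(t,x)}t=p-\frac{\psi_1^2}{2\psi_2}x^2+\frac{\psi_2}{24}t^2+O(t^4+x^4).$$
Letting $t\to0$ gives the behaviour of $I$. By monotonicity of $\Lambda(t,x)/t$, only $t=O(|x|)$ matters for $J(x)$. So
$$J(x)=\max_{t\geq0}\Big(\frac{\psi_1^2x^2}{2\psi_2}\,t-\frac{\psi_2}{24}t^3\Big)+O(|x|^5)=\frac{2\psi_1^3}{3\psi_2^2}|x|^3+O(|x|^5).$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
Since $U(p,0)=0$, the choice $r\equiv p$ gives $\cJ(\gamma^\pm)\leq J(v)/2$. For $r\in\cR(\gamma^\pm)$, let $r_1$ and $r_2$ be its means on the two halves of $[0,1]$. By \eqref{constr}, $r_2\geq p$ and $r_1+r_2\geq2p$. By Jensen's inequality the cost of $r$ for $\gamma^-$ is at least $U(r_2,v)/2\geq J(v)/2$. Hence $\cJ(\gamma^-)=J(v)/2$.

If $p=\lambda$, then $\Lambda(1,0)=p$ and so $U(r_2,0)\geq(r_2-p)_+$. Twice the cost of $r$ for $\gamma^+$ is at least
$$U(r_1,v)+U(r_2,0)\geq J(v)-(p-r_1)_++(r_2-p)_+\geq J(v),$$
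and $\cJ(\gamma^+)=J(v)/2$.

If $p<\lambda$, we make the running stretch slightly worse and the resting stretch slightly better. Choose $A\geq1$ such that $I(\theta v)\geq I(v)/2$ for $\frac A{A+1}\leq\theta\leq1$. For $0<\eps\leq I(v)/2$, let $r=p-\eps$ on $[0,\frac12]$ and $r=p+A\eps$ on $(\frac12,1]$.

Consider an interval of which a proportion $\theta$ lies in the first half. The slope of $\gamma^+$ over it is $\theta v$. If $\theta\leq\frac A{A+1}$, which covers all the intervals ending at $1$, the mean of $r$ is at least $p$. Otherwise it is at least $p-\eps\geq g(\theta v)$. Thus $r\in\cR(\gamma^+)$.

By convexity and $U(p-I(v),v)=0$, we have $U(p-\eps,v)\leq(1-\eps/I(v))J(v)$. By Lemma \ref{slope}, for each $c\in(0,1]$ we have $\Lambda(c,0)/c>p+A\eps$ when $\eps$ is small, and then $U(p+A\eps,0)\leq cA\eps$. Consequently
$$2\cJ(\gamma^+)\leq J(v)-\eps\frac{J(v)}{I(v)}+o(\eps).$$
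Since $J(v)>0$ by Theorem \ref{comp}(i), the right side is less than $J(v)$ for small $\eps$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABGS} T. Alberts, R. Basu, S. Groathouse and X. Shen. Large deviations of geodesic midpoint fluctuations in last-passage percolation with general i.i.d.\ weights. arXiv:2502.00942.

\bibitem{BA} I. Ben-Ari. Large deviations for partition functions of directed polymers and some other models in an IID field. arXiv:0704.3758.

\bibitem{CH} P. Carmona and Y. Hu. Fluctuation exponents and large deviations for directed polymers in a random environment. \emph{Stochastic Process. Appl.} 112 (2004), 285--308.

\bibitem{CV} F. Comets and V. Vargas. Majorizing multiplicative cascades for directed polymers in random media. \emph{ALEA} 2 (2006), 267--277.

\bibitem{DDV} S. Das, D. Dauvergne and B. Vir\'ag. Upper tail large deviations of the directed landscape. arXiv:2405.14924.

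\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, second edition. Springer, 1998.

\bibitem{GS} N. Georgiou and T. Sepp\"al\"ainen. Large deviation rate functions for the partition function in a log-gamma distributed random potential. \emph{Ann. Probab.} 41 (2013), 4248--4286.

\bibitem{J} S. Junk. Fluctuations of partition functions of directed polymers in weak disorder beyond the $L^2$-phase. arXiv:2202.02907.

\bibitem{K} H. Kesten. Aspects of first passage percolation. In \emph{\'Ecole d'\'et\'e de probabilit\'es de Saint-Flour XIV}, Lecture Notes in Math. 1180. Springer, 1986.

\bibitem{L} H. Lacoin. New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$. \emph{Comm. Math. Phys.} 294 (2010), 471--503.

\bibitem{V} J. Verges. Large deviation principle at speed $n$ for the random metric in first-passage percolation. Preprint, 2024.

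\bibitem{W} F. Watbled. Concentration inequalities for disordered models. arXiv:1010.4914.

\end{thebibliography}

\end{document}
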